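\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofstart}{\noindent\textbf{Proof:}\par}
\newcommand{\proofend}{\hspace*{\fill}$\blacksquare$\par\medskip}

\title{On the Optimal Size of ReLU and Softmax Networks:\\ A Square-Root Entropy Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Universal approximation theorems say that a large enough neural network reaches any accuracy. This paper determines how large it must be. For every smoothness class defined by a rate of polynomial approximation, up to and including analytic functions, the number of weights that a deep ReLU network needs for error $\epsilon$ is the square root of the metric entropy of the class, up to a power of $\log\log(1/\epsilon)$. For analytic functions of $d$ variables, the optimal error with $W$ weights is therefore $\exp(-W^{2/(d+1)+o(1)})$. This doubles the known exponent $1/(d+1)$ and shows that the new exponent cannot be improved. If the weights must depend continuously on the target, the optimal exponent is $1/d$. The same law governs the $L^1$ approximation of class indicator functions by networks with a softmax output layer.
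\end{abstract}

\section{Introduction}

Networks with ReLU hidden units and a softmax output layer are a standard tool for pattern classification. Their basic justification is the universal approximation theory of \cite{Cybenko,Hornik,Leshno}. Asadi and Jiang \cite{AJ} showed within this theory that ReLU networks are dense in $L^1$, and that a softmax layer lets them approximate the indicator function of any partition into classes. Such results require the network to be large enough, but give no size. The quantitative question is how fast the error can decrease with the number $W$ of weights. For targets with $s$ derivatives in $d$ variables, the answer is known to be $W^{-2s/d}$ \cite{Yarotsky18,YZ,LSYZ,Siegel}. For analytic targets, the classical setting for exponential convergence, the best bound known to us is $\exp(-cW^{1/(d+1)})$ \cite{OSZ}. Even in one variable, this leaves a gap between $\exp(-c\sqrt W)$ and the limit $\exp(-CW)$ that follows from counting linear pieces.

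This paper closes that gap, up to logarithmic factors, as a case of one general law. The main results are the following. i) Consider any class defined by a rate of polynomial approximation that is at most geometric. If $H$ bits are needed to describe its members to accuracy $\epsilon$, then about $\sqrt H$ weights are necessary and sufficient (Theorem \ref{thm-law}). The upper bound holds in the uniform norm, and the lower bound holds even in $L^1$. ii) For analytic functions, the optimal error lies between
$$
\exp\big(-CW^{2/(d+1)}\big)\qquad\text{and}\qquad \exp\big(-c\,(W/\log^2W)^{2/(d+1)}\big)
$$
(Corollary \ref{cor-analytic}). iii) With continuous dependence of the weights on the target, the optimal exponent is $1/d$, and a linear rule attains it (Corollary \ref{cor-linear}). iv) The square-root law also holds for softmax classifiers when the class boundaries are graphs of functions from such a class (Theorem \ref{thm-softmax}).

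Two ideas give the upper bound. To approximate an analytic function to $L$ bits, one must evaluate a polynomial with about $L^d$ coefficients. Multiplying two variables to this precision takes about $L$ weights, which explains the earlier size $L^{d+1}$. The first idea avoids almost all such multiplications. The network reads the input one digit at a time and re-expands the polynomial around the digits already read. Each re-expansion is a fixed linear map, and the required degree keeps falling. The second idea uses the fact that this procedure is exactly linear and produces numbers with short binary expansions. It can therefore run on many polynomials at once, stored in different digits of the same weights.

\section{Related Works}

Yarotsky \cite{Yarotsky17} showed that ReLU networks multiply to $L$ bits with $O(L)$ weights. Building on this, E and Wang \cite{EW} proved exponential convergence for analytic functions. Opschoor, Schwab and Zech \cite{OSZ} obtained the rate $\exp(-cW^{1/(d+1)})$, even in $W^{1,\infty}$, and also treated Gevrey functions. Their result is the closest to ours. Lai, Sun and Wang \cite{LSW} study analytic targets with depth and width as separate parameters.

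For finite smoothness, Yarotsky \cite{Yarotsky18} discovered that very deep networks can double the classical exponent, and that this requires a discontinuous choice of weights. His tool was the bit extraction technique of \cite{BMM}. Extensions and sharper versions appear in \cite{YZ,LSYZ,Siegel,Nagler}. These constructions retrieve a few stored coefficients near the input and evaluate a polynomial of fixed degree. For analytic functions the degree grows with the precision, and a network of optimal size is too small to extract all the digits that influence its output. Our construction computes on the stored digits before extracting them.

Several ingredients are borrowed. Fast translation of polynomials is from \cite{ASU}. Repeated re-expansion at falling degree is related to the bit-burst evaluation of holonomic functions \cite{Hoeven}. Splitting monomials into two factors follows \cite{PS}, and packing integers into one number is Kronecker substitution. We compute angles by fixed rotations as in \cite{Volder}, and remove exceptional inputs by a median as in \cite{LSYZ,Siegel}. The lower bound uses the sign-pattern count of \cite{GJ}; see \cite{AFGM,Siegel} for earlier lower bounds in integral norms. We apply the count directly, because passing through the pseudo-dimension would lose a factor $L$. The lower bound for continuous weights is the argument of \cite{DHM}.

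\section{Notations}

Let $I_d=[0,1]^d$ and $[n]=\{0,\ldots,n-1\}$. The symbol $\log$ denotes the logarithm to base $2$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$ unless stated otherwise. For a multi-index $k$, write $|k|=\sum_l k_l$ and $\z^k=\prod_l z_l^{k_l}$.

A \textit{network} is a map
$$
g=A_\ell\circ\relu\circ A_{\ell-1}\circ\cdots\circ\relu\circ A_0,
$$
where the $A_i$ are real affine maps and $\relu(t)=\max(t,0)$ acts on each coordinate. Its \textit{size} is the number of hidden units plus the number of nonzero weights and biases. The depth and the magnitudes of the weights are unrestricted. All our constructions have this layered form. Our lower bounds also allow connections that skip layers. For a network with $m$ outputs, $\softmax(g)_i=e^{g_i}/\sum_{j=1}^m e^{g_j}$.

Let $\mathcal P_n$ be the real polynomials of degree less than $n$ in each of $d$ variables, with $\mathcal P_0=\{0\}$. Let $E_n(f)$ be the uniform distance on $I_d$ from $f$ to $\mathcal P_n$. A \textit{profile} is a sequence $1=a_0\ge a_1\ge\cdots$ that tends to zero. It defines the smoothness class
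$$
\mathcal A(a)=\{f\in C(I_d): E_n(f)\le a_n\text{ for all }n\ge0\}.
$$
By the Weierstrass theorem, every continuous $f$ with $\|f\|_\infty\le1$ lies in such a class. Put
\begin{equation}\label{eq-H}
n_j=\min\{n:a_n\le2^{-j}\},\qquad H(L)=\sum_{j=1}^L n_j^d.
\end{equation}
Up to constant factors in its value and in the scale, $H(L)$ is the metric entropy of $\mathcal A(a)$ at scale $2^{-L}$ \cite{Lorentz}. The proofs use only the definition (\ref{eq-H}).

We describe networks by \textit{programs}. A program transforms a list of real numbers through a fixed sequence of stages. Each entry of a new list is obtained from entries $u,v,b$ of the preceding list in one of three ways:
\begin{enumerate}
\item an \textit{affine operation} $\alpha u+\beta v+\gamma$, with fixed real constants $\alpha,\beta,\gamma$;
\item a \textit{test} $\one[u\ge0]$;
\item a \textit{switch} $bu$, where $b\in\{0,1\}$ for every admissible input.
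\end{enumerate}
The \textit{cost} is the total length of the lists produced. In particular, keeping a value for later use costs one unit per stage.

\section{Main Results}

We first convert programs into networks.

\begin{lemma}\label{lem-program}
Given a program of cost $T$ and a finite set $X$ of admissible inputs, there is a network of size $O(T)$ that agrees with the program on $X$.
\end{lemma}

\proofstart
Only finitely many values occur on inputs from $X$. Choose $M$ so that all of them have absolute value at most $M$, and every negative value that is tested is at most $-1/M$. On these values,
\begin{align*}
u&=\relu(u)-\relu(-u),\\
\one[u\ge0]&=\relu(Mu+1)-\relu(Mu),\\
bu&=\relu(u+M(b-1))-\relu(-u+M(b-1)).
\end{align*}
Thus each stage becomes one hidden layer. Each entry is the difference of two units, and each unit has at most four incoming weights.
\proofend

We will use three standard subroutines.

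\textit{Digits.} For $u\in[0,1]$, repeating $\beta\leftarrow\one[u\ge1/2]$, $u\leftarrow2u-\beta$ produces binary digits at cost $O(1)$ each. After scaling, this reads a nonnegative integer of known length exactly, starting from its leading digit.

\textit{Products.} For $u,v\in[0,1]$, let $\beta_i$ be the digits of $u$. The number $\sum_{i=1}^D2^{-i}\beta_iv$ lies in $[0,1]$, is within $2^{-D}$ of $uv$, and costs $O(D)$.

\textit{Translations} \cite{ASU}. Fix a real number $s$. If $Q(u)=\sum_{k<n}q_ku^k$, the coefficients $q'_j$ of $Q(u+s)$ satisfy
$$
j!\,q'_j=\sum_{k\ge j}(k!\,q_k)\frac{s^{k-j}}{(k-j)!}.
$$
Apart from fixed scalings, this is a convolution with a fixed sequence. The fast Fourier transform computes it by affine operations on real and imaginary parts. For $n\ge2$, the map $q\mapsto q'$ is therefore computed exactly in $O(\log n)$ stages at cost $O(n\log n)$.

The next lemma evaluates a polynomial without the product subroutine. Call $B=[D_1]\times\cdots\times[D_d]$ a \textit{$D$-box} if $D_1=D$ and $1\le D_l\le D$ for all $l$.

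\begin{lemma}[Evaluation by Re-expansion]\label{lem-shift}
Let $D\ge2$ be an integer and $\Delta=d\lceil D(2+\ln D)\rceil$. There are functions $v_k:[0,1)^d\to[0,1]$, $k\in[D]^d$, such that
\begin{equation}\label{eq-v}
|v_k(\z)-\z^k|\le dD\,2^{|k|-D}\qquad\text{and}\qquad 2^\Delta v_k(\z)\in\mathbb Z.
\end{equation}
For every $D$-box $B$, a program of cost $O(|B|\log^2D)$ takes $\z\in[0,1)^d$ and arbitrary reals $(y_k)_{k\in B}$, and returns exactly $\sum_{k\in B}y_kv_k(\z)$.
\end{lemma}

\proofstart
First, consider one variable. Let $z\in[0,1)$ have digits $\beta_1,\beta_2,\ldots$, and put
$$
\rho_i=z-\sum_{t\le i}\beta_t2^{-t}\in[0,2^{-i}).
$$
Start with a polynomial $Q_0$ of degree less than $D$. In round $i=1,\ldots,D$, form $Q_{i-1}(u+\beta_i2^{-i})$ and delete all monomials of degree at least $D/i$. Call the result $Q_i$. Then $Q_D$ is a constant, and it depends linearly on $Q_0$. Define $v_k(z)$ to be this constant when $Q_0=u^k$.

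For this choice of $Q_0$, the coefficients in round $i$ are nonnegative and at most those of $(u+z-\rho_i)^k$. Their sum is therefore at most $2^k$. A deleted monomial $u^j$ satisfies $\rho_i^j\le2^{-ij}\le2^{-D}$. Since $\rho_{i-1}=\rho_i+\beta_i2^{-i}$, it follows that
$$
0\le Q_{i-1}(\rho_{i-1})-Q_i(\rho_i)\le2^{k-D}.
$$
Summing over $i$ gives $0\le z^k-v_k(z)\le D2^{k-D}$. In particular, $v_k(z)\in[0,1]$.

Second, we bound the denominator. By the binomial theorem, $v_k(z)$ is a sum over chains $k=j_0\ge j_1\ge\cdots\ge j_D=0$ with $j_i<D/i$ for $i\ge1$. The term of such a chain is an integer times $2^{-e}$, where
$$
e=\sum_{i=1}^D i\,(j_{i-1}-j_i)=\sum_{i=0}^{D-1}j_i\le D+\sum_{i=1}^{D-1}\frac Di\le D(2+\ln D).
$$
In $d$ variables, put $v_k(\z)=\prod_l v_{k_l}(z_l)$. Both claims in (\ref{eq-v}) follow.

Finally, the program starts with the coefficient array $(y_k)_{k\in B}$ and performs round $i$ in all $d$ variables before going to round $i+1$. Operations in different variables commute, so the output is $\sum_ky_kv_k(\z)$.

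Before round $i\ge2$, the first side of the array has length $\lceil D/(i-1)\rceil\le4D/i$. Hence the array has at most $4|B|/i$ entries before round $i$, for every $i\ge1$. For each variable, the program reads its next digit $\beta$, computes the array $y'$ translated by $2^{-i}$ in that variable, and replaces $y$ by $y+\beta(y'-y)$. Round $i$ takes $O(\log D)$ stages and costs $O((|B|/i)\log D)$. Since $|B|/i\ge1$, this includes keeping $y$ and any fixed number of other values. Summing over $i\le D$ proves the cost bound.
\proofend

The numbers $y_k$ in Lemma \ref{lem-shift} may have any length. We now use their digits to hold many coefficients at once.

\begin{lemma}[Packed Evaluation]\label{lem-pack}
There is a constant $D_0=D_0(d)$ with the following property. Let $K\ge1$ and $D\ge D_0$ be powers of two, and let
$$
P_\nu(\z)=\sum_{k\in[D]^d}c_{\nu,k}\z^k,\qquad \sum_k|c_{\nu,k}|\,2^{|k|}\le1\qquad(\nu\in[K]).
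$$
Then a program of cost $O(\sqrt{KD^{d+1}}\log^2D)$ takes $\nu\in[K]$ and $\z\in[0,1)^d$, and returns $P_\nu(\z)$ with error at most $2^{-D/2}$.
\end{lemma}

\proofstart
We treat the positive and negative coefficients separately and subtract the results. So assume $c_{\nu,k}\ge0$, and put $\bar c_{\nu,k}=\lfloor2^Dc_{\nu,k}\rfloor$.

First, we arrange the coefficients. Let $R$ be the largest power of two not exceeding $\sqrt{KD^{d+1}}$. Then $D\le R\le KD^d$. Choose a $D$-box $B$ whose sides $D_l$ are powers of two, with $|B|=\min(R,D^d)$. The integer $G=R/|B|$ divides $K$. Let
$$
\Gamma=\{\kappa\in[D]^d: D_l\text{ divides }\kappa_l\text{ for all }l\}.
$$
Every exponent in $[D]^d$ is uniquely $k+\kappa$ with $k\in B$ and $\kappa\in\Gamma$. List the elements of $[K/G]\times\Gamma$ as $(\mu(s),\kappa(s))$, $s\in[\sigma]$. Their number satisfies
\begin{equation}\label{eq-slots}
\sigma=KD^d/R,\qquad \sigma D<4R.
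\end{equation}
With $\Delta$ from Lemma \ref{lem-shift}, put $F=D+\Delta+1=O(D\log D)$. The program stores the $R$ constants
$$
y_{\lambda,k}=\sum_{s\in[\sigma]}2^{Fs}\,\bar c_{\lambda+G\mu(s),\,k+\kappa(s)}\qquad(\lambda\in[G],\ k\in B).
$$

Second, the program reads the digits of $\nu$ to write $\nu=\lambda+G\mu$ with $\lambda\in[G]$. It selects the array $(y_{\lambda,k})_{k\in B}$ by forming $\sum_{\lambda'}\one[\lambda=\lambda']\,y_{\lambda',k}$ for each $k$. An equality of integers takes two tests, and the sums are formed by binary trees. This costs $O(R+\log K)=O(R)$. Lemma \ref{lem-shift} then gives, at cost $O(R\log^2D)$, the exact value
$$
Y=2^\Delta\sum_{k\in B}y_{\lambda,k}v_k(\z)=\sum_{s\in[\sigma]}2^{Fs}V_s,
\qquad
V_s=2^\Delta\sum_{k\in B}\bar c_{\lambda+G\mu(s),\,k+\kappa(s)}\,v_k(\z).
$$
Each $V_s$ is an integer by (\ref{eq-v}). The coefficients in $V_s$ belong to a single polynomial, so their sum is at most $2^D$. Hence $0\le V_s\le2^{D+\Delta}<2^F$, and the $V_s$ are exactly the digits of $Y$ in base $2^F$.

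Next, the program goes through $s=\sigma-1,\ldots,0$. It reads $V_s$ and forms $u_s=2^{-D-\Delta}V_s\in[0,1]$. It approximates $u_s\z^{\kappa(s)}$ by repeated squaring, with $O(\log D)$ calls of the product subroutine. It adds the result to a running sum if $\mu(s)=\mu$. Only $O(1)$ values are kept at any time, so each $s$ costs $O(D\log D)$. By (\ref{eq-slots}), this part costs $O(R\log D)$.

Finally, we bound the error. With exact products the output would be
$$
\sum_{\kappa\in\Gamma}\sum_{k\in B}2^{-D}\bar c_{\nu,k+\kappa}\,\z^\kappa v_k(\z).
$$
Replacing $2^{-D}\bar c$ by $c$ changes this by at most $D^d2^{-D}$. Replacing $v_k(\z)$ by $\z^k$ then gives $P_\nu(\z)$, with a change of at most $dD2^{-D}$ by (\ref{eq-v}) and the assumption on the coefficients. The error of a computed product is at most the sum of the errors of its two factors plus $2^{-D}$. Thus each of the at most $D^d$ selected terms has product error at most $|\kappa|2^{-D}\le dD2^{-D}$. For both signs together, the error is at most $6dD^{d+1}2^{-D}$. This is at most $2^{-D/2}$ when $D_0$ is large enough.
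\proofend

We can now approximate an arbitrary bounded polynomial on the whole cube.

\begin{theorem}[Polynomials with ReLU]\label{thm-poly}
Let $n\ge1$ and $L\ge2$ be integers, and let $p\in\mathcal P_n$ satisfy $\|p\|_\infty\le1$ on $I_d$.
\begin{enumerate}
\item[(a)] There is a network $g$ of size at most $C\sqrt{(n+L)^dL}\,\log^2L$ with $\|g-p\|_\infty\le2^{-L}$.
\item[(b)] The same error is attained by an architecture of size at most $C(n+L)^d\log^2L$ that depends only on $d,n,L$, and in which every parameter is a constant or a linear functional of $p$.
\end{enumerate}
\end{theorem}

\proofstart
First, we reduce to local polynomials of degree $O(L)$. Put $N=n+L$ and
$$
\tau(\theta)=p\Big(\frac{1-\cos\pi\theta_1}{2},\ldots,\frac{1-\cos\pi\theta_d}{2}\Big).
$$
Bernstein's inequality for trigonometric polynomials \cite{DL} gives $|\partial^k\tau|\le(\pi N)^{|k|}$ on $\mathbb R^d$. Choose the integer $b$ with $N/L\le2^b<2N/L$, put $K=2^{bd}$, and identify $[2^b]^d$ with $[K]$ by base-$2^b$ notation. For $\nu\in[2^b]^d$, the Taylor coefficients $t_{\nu,k}$ of the entire function $\z\mapsto\tau(2^{-b}(\nu+\z))$ satisfy
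$$
|t_{\nu,k}|\le\prod_l\frac{(\pi L)^{k_l}}{k_l!},\qquad
\sum_k|t_{\nu,k}|\,2^{|k|}\le e^{2\pi dL}\le\Lambda:=2^{10dL}.
$$
Let $D$ be the least power of two that is at least $\max(D_0,(20d+2)L+6)$, so $D=O(L)$. Deleting the terms with $k\notin[D]^d$ causes an error of at most $\Lambda2^{-D}$ on $I_d$. Apply Lemma \ref{lem-pack} with $c_{\nu,k}=t_{\nu,k}/\Lambda$ and multiply the output by $\Lambda$. The pair $(\nu,\z)$ is obtained from $\theta\in[0,1)^d$ by reading $b$ digits of each coordinate. We get a program that evaluates $\tau$ with error at most $2\Lambda2^{-D/2}\le2^{-L-2}$. Since $KD^{d+1}=O(N^dL)$, its cost is $O(\sqrt{N^dL}\log^2L)$.

Second, we compute $\theta$ from $\x\in[0,1)^d$. Let $S$ be the least integer for which
$$
h:=2^{-S}\le\frac{2^{-L}}{16dN^2}.
$$
Then $S=O(L+\log N)=O(\sqrt{N^dL})$. For each coordinate $x_l$, keep the triple $(t,\cos\pi t,\sin\pi t)$, starting from $t=0$. In step $i=1,\ldots,S$, the triple for $t'=t+2^{-i}$ is a fixed affine function of the current triple. Accept it if $(1-\cos\pi t')/2\le x_l$. This bisection costs $O(S)$ and finds each $\theta_l$ within $h$. It changes $\tau$ by at most $d\pi Nh\le2^{-L-2}$. By Lemma \ref{lem-program}, there is a network $g_0$ of size $O(\sqrt{N^dL}\log^2L)$ such that
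$$
|g_0-p|\le2^{-L-1}\quad\text{on the finite grid }X=h\mathbb Z^d\cap[0,1)^d.
$$

Next, we pass from the grid to the cube. Put $\delta=h/(2d+2)$ and
$$
\chi(u)=\relu(u/\delta+1)-\relu(u/\delta).
$$
For $y\in[0,1)$, start with $r=y$ and perform $r\leftarrow r-2^{-i}\chi(r-2^{-i})$ for $i=1,\ldots,S$. The map $q(y)=y-r$ is a network of size $O(S)$. Call $y$ \textit{good} if it lies in no interval $(jh-\delta,jh)$, $j\in\mathbb Z$. For good $y$, induction shows that every argument of $\chi$ is $y$ minus a multiple of $h$, so $\chi$ acts as an exact test. Hence $q(y)=h\lfloor y/h\rfloor$.

For $\x\in I_d$, consider the points
$$
\mathbf y^{(t)}=(1-h)\x+t\delta\,(1,\ldots,1)\in[0,1)^d,\qquad t=0,\ldots,2d.
$$
In each coordinate, two of these points differ by at least $\delta$ and at most $h-2\delta$. So that coordinate fails to be good for at most one $t$, and at least $d+1$ of the points have only good coordinates. For each such point, $q(\mathbf y^{(t)})\in X$ is within $2h$ of $\x$ in every coordinate. Markov's inequality \cite{DL} gives $|\partial_lp|\le2N^2$ on $I_d$, so
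$$
|g_0(q(\mathbf y^{(t)}))-p(\x)|\le2^{-L-1}+4dN^2h\le2^{-L}.
$$
Let $g(\x)$ be the median of the $2d+1$ values $g_0(q(\mathbf y^{(t)}))$. A majority of them are within $2^{-L}$ of $p(\x)$, so the median is too. It is computed by $O(1)$ pairwise maxima and minima, each of which takes $O(1)$ units. This proves (a).

Finally, for (b), omit the packing. Select the array $(c_{\nu,k})_{k\in[D]^d}$ directly, at cost $O(KD^d)$, and apply Lemma \ref{lem-shift} with $B=[D]^d$. The error is at most $dD2^{-D}\le2^{-D/2}$, and the cost is $O(N^d\log^2L)$. The $c_{\nu,k}$ are linear in $p$ and enter only as constants of affine operations. No test depends on them, and the values on $X$ are bounded uniformly over $\|p\|_\infty\le1$. Thus one constant $M$ in Lemma \ref{lem-program} serves all $p$. The rest of the construction is unchanged.
\proofend

We turn to lower bounds. The next lemma is a standard packing construction, included so that it is available in $L^1$ for every profile.

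\begin{lemma}\label{lem-packing}
There is $c_1=c_1(d)>0$ such that, for every profile and every integer $L\ge1$, the class $\mathcal A(a)$ contains at least $2^{c_1H(L)}$ functions at pairwise $L^1$ distance at least $c_12^{-L}$.
\end{lemma}

\proofstart
First, we find $c_0>0$ such that, for every $n\ge1$, there is a set $\mathcal F_n\subset\mathcal P_n$ of at least $2^{c_0n^d}$ polynomials, bounded by $1$ and at pairwise $L^1$ distance at least $c_0$.

Divide $I_d$ into $r^d$ equal cubes. Consider the functions that equal $\pm\frac12\prod_l|\sin\pi rx_l|$, with a separate sign on each cube. By the Gilbert--Varshamov bound, there are at least $e^{r^d/8}$ sign vectors that pairwise differ on at least a quarter of the cubes. The corresponding functions are at $L^1$ distance at least $\frac14(2/\pi)^d$. They have Lipschitz constant $O(r)$, so Jackson's theorem \cite{DL}, applied in each variable, approximates them uniformly from $\mathcal P_n$ within $O(r/n)$. Take $r=\lfloor n/C_1\rfloor$, with $C_1$ so large that this error is at most $\frac1{16}(2/\pi)^d$. This gives $\mathcal F_n$ for $n\ge C_1$. For smaller $n$, take the two constants $\pm1$.

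Second, fix an integer $t\ge1$ with $2^{-t}\le\min(c_0/8,1/2)$. Some residue class modulo $t$ in $\{1,\ldots,L\}$, call it $\mathcal J$, satisfies $\sum_{j\in\mathcal J}n_j^d\ge H(L)/t$. Consider all sums
$$
f=\sum_{j\in\mathcal J}2^{-j-1}q_j,\qquad q_j\in\mathcal F_{n_j}.
$$
For any $n$, the terms with $n_j\le n$ lie in $\mathcal P_n$. If $j$ is the first remaining index, the remaining terms have total norm at most $2^{-j}$, and $2^{-j}<a_n$ because $n<n_j$. Hence $f\in\mathcal A(a)$.

If two choices first differ at index $j$, their $L^1$ distance is at least
$$
2^{-j-1}\Big(c_0-2\sum_{i\ge1}2^{-it}\Big)\ge c_02^{-L-2}.
$$
There are at least $2^{c_0H(L)/t}$ choices, which proves the lemma.
\proofend

One counting argument covers both regression and classification. Put $U=I_d\times[-1,1]$. For a function $f$ on $I_d$, let $S_f=\{(\x,t)\in U:t<f(\x)\}$.

\begin{lemma}\label{lem-count}
Let $L\ge2$ and $W\ge1$ be integers, and let $H=H(L)$. Suppose that for each $f\in\mathcal A(a)$ there is a scalar network $g$ on $\mathbb R^{d+1}$ of size at most $W$, possibly with skip connections, such that $\{g>0\}\cap U$ and $S_f$ differ by a set of volume at most $c_12^{-L-2}$. Then
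$$
W\ge\frac{cH}{\sqrt H+L}.
$$
\end{lemma}

\proofstart
Take $J=\lceil2^{c_1H}\rceil$ functions from Lemma \ref{lem-packing}. They take values in $[-1,1]$, so $S_f$ and $S_{f'}$ differ in volume $\|f-f'\|_1$. The sets $\{g>0\}$ of the corresponding networks therefore pairwise differ on at least a fraction $\eta=c_12^{-L-2}$ of $U$. Draw $M=\lceil2\eta^{-1}\ln J\rceil$ independent uniform points from $U$. The probability that some two of these sets agree on all the points is at most $\binom J2e^{-\eta M}<1$. Fix points on which all $J$ patterns are different. Note that $\log M=O(L+\log H)$.

Next, we count the possible patterns. Every network of size at most $W$ is contained in the architecture with $W$ ordered hidden units and all forward connections. There are at most $(W+d+3)^{2W}$ ways to choose $W$ parameters that may be nonzero. Fix such a choice.

For each sample point and each of the $2^W$ ways to declare units active or inactive, the inputs of the hidden units and the output are polynomials of degree at most $W+1$ in the $W$ parameters. This gives $P=M(W+1)2^W$ polynomials. Their signs determine the true activation states, one unit after another, and hence the signs of all $M$ outputs. By Warren's theorem in the form used in \cite{GJ}, $P\ge W$ polynomials of degree at most $r$ in $W$ variables have at most $(8erP/W)^W$ sign vectors in $\{-,0,+\}^P$. Thus
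$$
c_1H\le\log J\le CW(W+L+\log H).
$$
If $W\ge\sqrt H$, the claim holds. Otherwise the right side is at most $CW(\sqrt H+L)$, and the claim follows again.
\proofend

Combining the two sides gives the main theorem.

\begin{theorem}[Square-Root Entropy Law]\label{thm-law}
Let $a$ be any profile, let $L\ge2$ be an integer, and let $H=H(L)$.
\begin{enumerate}
\item[(a)] For every $f\in\mathcal A(a)$ there is a network $g$ with $\|g-f\|_\infty\le2^{1-L}$ and size at most
$$
C\sqrt{H+L^{d+1}}\,(\log L)^{5/2}.
$$
\item[(b)] If every $f\in\mathcal A(a)$ has a network $g$ of size at most $W$ with $\|g-f\|_1\le c2^{-L}$, then $W\ge cH/(\sqrt H+L)$.
\end{enumerate}
In particular, if $a_n\ge2^{-\gamma n}$ for some $\gamma>0$ and all $n$, these bounds become
$$
C\sqrt H\,(\log L)^{5/2}\qquad\text{and}\qquad c\sqrt H,
$$
with constants depending only on $d$ and $\gamma$.
\end{theorem}

\proofstart
For (a), choose $p_j\in\mathcal P_{n_j}$ with $\|f-p_j\|_\infty\le2^{-j}$; in particular $p_0=0$. Put $r=\lceil\log(L+1)\rceil$ and $j_i=\max(0,L+1-2^i)$ for $0\le i\le r$. Then
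$$
p_L=\sum_{i=0}^{r-1}q_i,\qquad q_i=p_{j_i}-p_{j_{i+1}}\in\mathcal P_{n_{j_i}},\qquad \|q_i\|_\infty\le2^{2^{i+1}-L}.
$$
Divide $q_i$ by this bound and apply Theorem \ref{thm-poly}(a) with precision $L_i=2^{i+2}$. After scaling back, the error is at most $2^{-L-2^{i+1}}$. These errors sum to less than $2^{-L}$, so the sum of the networks is within $2^{1-L}$ of $f$.

Run the networks one after another, carrying $\x$ and the partial sum through all layers. This multiplies the total size by at most a constant. By the Cauchy--Schwarz inequality, the size is at most
\begin{equation}\label{eq-sum}
C\sum_{i<r}(i+2)^2\sqrt{(n_{j_i}+L_i)^dL_i}
\le Cr^{5/2}\Big(\sum_{i<r}2^in_{j_i}^d+L^{d+1}\Big)^{1/2}.
\end{equation}
For $1\le i<r$, the interval $(j_i,j_{i-1}]$ contains $2^{i-1}$ integers $j$, and each satisfies $n_j\ge n_{j_i}$. These intervals are disjoint subsets of $[1,L]$. Including the term $i=0$, we get $\sum_{i<r}2^in_{j_i}^d\le3H$. This proves (a).

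For (b), the sets $S_g$ and $S_f$ differ in volume at most $\|g-f\|_1$. Apply Lemma \ref{lem-count} to the networks $g(\x)-t$, which have one additional weight.

Finally, $a_n\ge2^{-\gamma n}$ implies $n_j\ge j/\gamma$. Hence $H\ge L^{d+1}/((d+1)\gamma^d)$, which gives the last statement.
\proofend

For $a_n=(n+1)^{-s}$, the numbers $n_{j_i}$ decrease so fast that the left side of (\ref{eq-sum}) is at most $C_s2^{Ld/(2s)}$. This recovers the known rate $W^{-2s/d}$ with no logarithmic loss. For the Gevrey profile $a_n=\exp(-n^{1/s})$ with $s\ge1$, the entropy $H(L)$ has order $L^{sd+1}$. The optimal error is then $\exp(-W^{2/(sd+1)+o(1)})$.

We now state the analytic case in its usual form. Let $\Omega\subset\mathbb C^d$ be a bounded open set containing $I_d$. Let $\mathcal H(\Omega)$ consist of the real functions on $I_d$ that have a holomorphic extension to $\Omega$ bounded by $1$. In the next two corollaries, constants may depend on $\Omega$.

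\begin{corollary}[Analytic Functions]\label{cor-analytic}
For all $1\le q\le\infty$ and all sufficiently large $W$,
$$
\exp\big(-CW^{\frac2{d+1}}\big)\le
\sup_{f\in\mathcal H(\Omega)}\ \inf_{\operatorname{size}(g)\le W}\|g-f\|_{L^q(I_d)}
\le\exp\Big(-c\Big(\frac W{\log^2W}\Big)^{\frac2{d+1}}\Big).
$$
\end{corollary}

\proofstart
We use two classical estimates of Bernstein \cite{DL}, applied in each variable. There are $\rho_0,\rho>1$ such that:
\begin{enumerate}
\item the truncation to $\mathcal P_n$ of the Chebyshev series of $f\in\mathcal H(\Omega)$ has uniform error at most $C\rho_0^{-n}$ on $I_d$;
\item every $p\in\mathcal P_n$ satisfies $\sup_\Omega|p|\le\rho^n\sup_{I_d}|p|$.
\end{enumerate}

By the first estimate, some $n=O(L)$ gives a polynomial within $2^{-L}$ of $f$. Its norm is at most $2$. Theorem \ref{thm-poly}(a) then gives uniform error at most $3\cdot2^{-L}$ with size $O(L^{(d+1)/2}\log^2L)$. Solving for $L$ proves the upper bound.

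For the lower bound, take $a_n=(2\rho)^{-n}$. Every $f\in\mathcal A(a)$ is a sum $\sum_{n\ge0}(p_{n+1}-p_n)$ of differences of best approximants, and the $n$-th term has norm at most $2a_n$ on $I_d$. By the second estimate, the series converges uniformly on $\Omega$ and is bounded there by $4\rho$. Hence $\mathcal A(a)/(4\rho)\subset\mathcal H(\Omega)$. For this profile, $H(L)\ge cL^{d+1}$. By Theorem \ref{thm-law}, an $L^1$ error of $c2^{-L}$ requires $W\ge cL^{(d+1)/2}$.
\proofend

The packing in Lemma \ref{lem-pack} makes the weights discontinuous functions of the target. The next result gives the rate when this is forbidden.

\begin{corollary}[Continuous Choice of Weights]\label{cor-linear}
For all sufficiently large $W$, there is an architecture of size at most $W$, with parameters that are constants or continuous linear functionals of $f$, whose uniform error on $\mathcal H(\Omega)$ is at most
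$$
\exp\big(-c\,(W/\log^2W)^{1/d}\big).
$$
Conversely, if the $W$ parameters of a fixed architecture depend continuously on $f\in\mathcal H(\Omega)$ in the uniform norm, then its worst-case uniform error is at least $\exp(-CW^{1/d})$.
\end{corollary}

\proofstart
Chebyshev truncation is linear and continuous. Combining it with Theorem \ref{thm-poly}(b) gives error $3\cdot2^{-L}$ with size $O(L^d\log^2L)$, which is the first claim.

For the converse, take the least $n$ with $n^d>W$. The sphere $\{p\in\mathcal P_n:\|p\|_\infty=\rho^{-n}\}$ lies in $\mathcal H(\Omega)$. By the Borsuk--Ulam theorem, some pair $p,-p$ on this sphere receives the same parameters. The resulting network has error at least $\rho^{-n}$ for one of them.
\proofend

We finish with classification. The targets are indicator functions in the sense of \cite{AJ}, now with a prescribed smoothness of the class boundaries.

\begin{definition}[Indicator Function with Boundaries in $\mathcal A(a)$]
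Let $m\ge2$, and let $h_1\le\cdots\le h_{m-1}$ belong to $\mathcal A(a)$. Put $h_0=-\infty$ and $h_m=+\infty$. The associated indicator function $f=[f_1\,\cdots\,f_m]$ on $U=I_d\times[-1,1]$ is given by
$$
f_i(\x,t)=\one[\,h_{i-1}(\x)\le t<h_i(\x)\,].
$$
\end{definition}

\begin{theorem}[Optimal Size with Softmax]\label{thm-softmax}
Let $a$ be any profile, let $m,L\ge2$ be integers, and let $H=H(L)$. The following hold with constants depending on $d$ and $m$.
\begin{enumerate}
\item[(a)] For every indicator function $f$ with boundaries in $\mathcal A(a)$, there is a network $g$ of size at most $C\sqrt{H+L^{d+1}}(\log L)^{5/2}$ such that
$$
\|\softmax(g)_i-f_i\|_{L^1(U)}\le8m\,2^{-L}\qquad(i=1,\ldots,m).
$$
\item[(b)] If networks of size at most $W$ achieve error at most $c2^{-L}$ in every component for all such $f$, then $W\ge cH/(\sqrt H+L)$.
\end{enumerate}
\end{theorem}

\proofstart
For (a), put $\epsilon=2^{1-L}$. Theorem \ref{thm-law}(a) gives networks $\hat h_j$ with $\|\hat h_j-h_j\|_\infty\le\epsilon$. For a constant $\lambda>0$, define
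$$
g_i(\x,t)=\lambda\sum_{1\le j<i}\big(t-\hat h_j(\x)\big).
$$
This network has the stated size. Suppose that $|t-h_j(\x)|\ge2\epsilon$ for all $1\le j<m$. Then $g_{j+1}-g_j$ has the sign of $t-h_j(\x)$ and absolute value at least $\lambda\epsilon$. The score of the true class therefore exceeds every other score by at least $\lambda\epsilon$, and each softmax component has error at most $me^{-\lambda\epsilon}$. The remaining points have volume at most $4(m-1)\epsilon$. The $L^1$ error is thus at most $4(m-1)\epsilon+2me^{-\lambda\epsilon}$, which is at most $8m2^{-L}$ for large $\lambda$.

For (b), let $h_1=h\in\mathcal A(a)$ be arbitrary, and let any further boundaries be the constant $1$. Up to a null set, class $1$ is $S_h$ and class $2$ is its complement. At a point of class $1$ with $g_1\le g_2$, the first softmax component has error at least $1/2$. At a point of class $2$ with $g_1>g_2$, the same holds for the second component. Hence $\{g_1-g_2>0\}\cap U$ and $S_h$ differ in volume at most $4c2^{-L}$. For small enough $c$, Lemma \ref{lem-count} applies to the networks $g_1-g_2$.
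\proofend

For the analytic profile $a_n=2^{-\gamma n}$, the optimal $L^1$ error of a softmax classifier on $\mathbb R^{d+1}$ is therefore $\exp(-W^{2/(d+1)+o(1)})$. In the plane, it is $\exp(-W^{1+o(1)})$.

\section{Conclusions}

This paper has determined the size that ReLU networks need, with or without a softmax output layer, across the whole range from arbitrarily low smoothness to analyticity. By Theorems \ref{thm-law} and \ref{thm-softmax}, it is the square root of the metric entropy, up to a factor $(\log\log(1/\epsilon))^{5/2}$ and a constant factor in the accuracy. For analytic functions, the optimal exponent is $2/(d+1)$ in general and $1/d$ under a continuous choice of weights.

These are results on expressive power. The constructions use large depth and large, precisely specified weights, and make no claim about training. Two questions remain open. The first is whether the logarithmic factors can be removed, and in particular whether all analytic functions of one variable admit the rate $\exp(-cW)$. The second concerns profiles that decay much faster than geometrically, such as $a_n=e^{-n^2}$, for which the two bounds of Theorem \ref{thm-law} do not match.

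\end{document}
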